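# The first-order error of the Dickinson–Povh hierarchy and the curvature of its cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hierarchy of Dickinson and Povh gives lower bounds on a polynomial over the non-negative points at which given polynomial vectors lie in given closed convex cones. One feasible set can be described through many different cones, and we ask how the shape of these cones affects the error.

We assume that the cones have nonempty interiors, that a linear constraint bounds the feasible set, and that every minimizer satisfies versions of strict complementarity, nondegeneracy and second-order sufficiency. We prove that $r$ times the error at level $r$ then converges. The limit is the largest value, over the minimizers, of half the squared Bures distance between two matrices: the total curvature of the problem, and the part of that curvature contributed by the cones. The cones need not be smooth or semi-algebraic. The conditions on the minimizers hold after almost every linear perturbation of the objective and constant perturbation of the constraints.

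It follows that a second-order cone constraint can be better or worse than its description by scalar inequalities, in both cases by an arbitrarily large factor. Under the same assumptions, a scalar problem with a unique minimizer and an active constraint also has a second-order cone formulation for which the $1/r$ term vanishes.

**Keywords:** polynomial conic optimization; approximation hierarchy; Pólya's theorem; convergence rate; Bures distance

**Mathematics Subject Classification (2020):** 90C23; 90C22; 90C31; 41A25

## 1 Introduction

In a polynomial conic optimization problem, a polynomial is minimized subject to polynomial vectors lying in convex cones. Examples are polynomial optimization problems with scalar inequalities (POPs), with semi-definite constraints (PSDPs) and with second-order cone constraints (PSOCPs). Building on their extension of Pólya's theorem [8], Dickinson and Povh [9] gave a convergent hierarchy of relaxations for such problems over the non-negative orthant.

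Their hierarchy accepts arbitrary cones, which leaves the user with a choice. A second-order cone constraint can be kept, or it can be written as two scalar inequalities. A scalar inequality can in turn be written with a curved cone. The feasible set stays the same, but the relaxations change. We ask what the hierarchy gains or loses from the curvature of its cones.

Earlier work on related hierarchies bounds the order of the error at level $r$. On the simplex, Pólya's theorem gives $O(1/r)$ [6, 19], and this extends to constraints imposed on average [15]. For a version of the Dickinson–Povh hierarchy with scalar inequalities, Mai, Magron, Lasserre and Toh [17] proved a polynomial rate with an unspecified exponent, provided the feasible set has nonempty interior. For Krivine–Stengle and extended Handelman certificates, the rate $O(r^{-1/(2L)})$ was obtained in [13], where $L\ge1$ is a Łojasiewicz exponent. Arbitrary proper cones are treated in [22], with rate $O(r^{-1/2})$ for separately affine objectives and local affine constraints. Obstructions to the exactness of linear hierarchies are given in [16], and the worst-case orders for sum-of-squares hierarchies were announced in [21]. These results do not determine the leading term of the error for a given conic problem, which is what a comparison of formulations requires.

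The main contributions of this paper are:

- For cones with nonempty interior, a linearly bounded feasible set and regular minimizers (Definition 2.3), the error is $\kappa/r+o(1/r)$ with an explicit constant $\kappa$ (Theorem 3.1). We construct both the certificates and matching dual solutions.
- For every such choice of cones, the formula applies to almost all perturbations of the data that leave the problem feasible (Proposition 3.2).
- For PSOCPs with a unique regular minimizer at which no constraint is at the apex of its cone, we compute the constants of both the conic and the scalar formulation. Their ratio can be any non-negative number (Subsection 4.3).
- With equality constraints the formula is still an upper bound, and we show that this bound can be strict (Example 3.12).

For POPs and PSDPs, our regularity conditions are the usual ones, under which the sum-of-squares hierarchy converges finitely [14, 18]. The curvature of a cone is the classical "sigma term" of second-order optimality theory [4]. Describing it through the derivative of the projection follows Rockafellar [20]. The link between polynomial coefficients and sampling from an urn is familiar from finite de Finetti theorems [7]. The max–min formula in Subsection 3.5 is modelled on Hopf-type formulas for Hamilton–Jacobi equations [1].

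Throughout, $e$ is the all-ones vector, $|\cdot|$ is the Euclidean norm and $J^+$ is the Moore–Penrose inverse of $J$. For a symmetric bilinear form $Q$ we write $Q[h]=Q(h,h)$.

## 2 Polynomial conic optimization

We consider the problem

$$
f^*=\min\{f(x)\;:\; g_i(x)\in\mathcal K_i^*\ \text{ for } i=1,\dots,p,\quad x\in\mathbb R^n_+\}. \tag{1}
$$

Here $f$ is a polynomial of degree $d_0\ge1$, each $g_i:\mathbb R^n\to\mathbb R^{m_i}$ is a polynomial vector of degree $d_i\ge 1$, and $\mathcal K_i^*$ is the dual of a closed convex cone $\mathcal K_i$. We put $g=(g_1,\dots,g_p)$ and $\mathcal K=\prod_i\mathcal K_i\subseteq\mathbb R^m$. The Euclidean projection onto $\mathcal K^*$ is denoted by $\Pi$.

**Assumption 2.1.** *Each $\mathcal K_i^*$ has nonempty interior.*

**Assumption 2.2.** *The problem is feasible, and its constraints include $a_0-a^\top x\in\mathbb R_+$ for a vector $a$ with positive entries.*

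The second assumption is the boundedness assumption of [9]. The first excludes equality constraints, and differs from the assumption on the interior of $\mathcal K_i$ made there.

Let $u$ be a minimizer of (1), by which we always mean a global one. Put

$$\mathcal I=\{j:u_j>0\},\qquad E=\{h\in\mathbb R^n: h_j=0\text{ for }j\notin\mathcal I\},\qquad \bar v=g(u).$$

A *multiplier* at $u$ is a vector $\bar y\in\mathcal K$ with $\langle\bar y,\bar v\rangle=0$ such that the Lagrangian $\ell=f-\langle\bar y,g\rangle$ satisfies $\partial_j\ell(u)=0$ for $j\in\mathcal I$ and $\partial_j\ell(u)\ge0$ for $j\notin\mathcal I$.

**Definition 2.3.** The minimizer $u$ is *regular* if it has a multiplier with the following properties.

i. (Strict complementarity.) We have $\partial_j\ell(u)>0$ for $j\notin\mathcal I$, and $\Pi$ is differentiable at the point $\bar v-\bar y$. Its derivative there is denoted by $J$.

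ii. (Nondegeneracy.) We have $g'(u)E+\operatorname{range}J=\mathbb R^m$.

iii. (Second-order sufficiency.) The form $A=H+S$ is positive definite on $T=\{h\in E: g'(u)h\in\operatorname{range}J\}$, where

$$
H[h]=\nabla^2\ell(u)[h],\qquad S[h]=\langle (J^+-I)g'(u)h,\;g'(u)h\rangle .
$$

We will see that $J$ is symmetric with $0\preceq J\preceq I$, so $S$ is positive semi-definite on $T$. The form $H$ is the curvature coming from the polynomials, $S$ is the curvature coming from the cones, and $A$ is the total curvature. Section 4 gives $S$ explicitly for the standard cones.

## 3 Approximation error

### 3.1 The hierarchy and its error

Let $D=\max\{d_0,\dots,d_p\}$, and let $\ge_c$ denote the coefficientwise order on polynomials. Level $r$ of the hierarchy in [9] is

$$
\begin{aligned}
\sup_{\lambda,y}\quad&\lambda\\
\text{s.t.}\quad&(1+e^\top x)^{D-d_0+r}(f(x)-\lambda)\ \ge_c\ \sum_{i=1}^p\ \sum_{e^\top\alpha\le D-d_i+r}x^\alpha\langle y_{i,\alpha},g_i(x)\rangle,\\
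&y_{i,\alpha}\in\mathcal K_i .
\end{aligned}\tag{$2_r$}
$$

Its error is $\operatorname{err}(r)=f^*-\operatorname{val}(2_r)\ge0$.

The squared Bures distance between positive semi-definite matrices is

$$
d_{\rm B}^2(A,S)=\operatorname{tr}A+\operatorname{tr}S-2\operatorname{tr}\big(A^{1/2}SA^{1/2}\big)^{1/2}
=\min_{O^\top O=I}\|A^{1/2}-S^{1/2}O\|_F^2, \tag{3}
$$

see [3]. It vanishes if and only if $A=S$.

At a regular minimizer $u$, put $s=1+e^\top u$ and give $E$ the inner product with norm

$$
\|h\|_u^2=\frac1s\sum_{j\in\mathcal I}\frac{h_j^2}{u_j}-\frac{(e^\top h)^2}{s^2}. \tag{4}
$$

This is the Fisher metric of the probability vector $(1,u)/s$. We write $H,S,A$ as matrices in a basis of $T$ that is orthonormal for (4), and define

$$\kappa(u)=\tfrac12\,d_{\rm B}^2(H+S,\,S),$$

with $\kappa(u)=0$ if $T=\{0\}$.

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold, and let every minimizer of (1) be regular. Then there are finitely many minimizers, and*

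$$
\lim_{r\to\infty} r\cdot\operatorname{err}(r)=\max_{u\text{ minimizer}}\kappa(u).
$$

*The limit is zero if and only if $H$ vanishes on $T$ at every minimizer.*

The theorem follows from (3) and Propositions 3.8 and 3.11. Regularity holds generically, whatever the cones are:

**Proposition 3.2.** *Let Assumptions 2.1 and 2.2 hold. For almost every $(c,b)\in\mathbb R^n\times\mathbb R^m$, the problem with data $f(x)-c^\top x$ and $g(x)+b$ is either infeasible or has only regular minimizers.*

The two halves of Theorem 3.1 use two different descriptions of the Bures distance.

**Lemma 3.3.** *Let $A\succ0$, $S\succeq0$, $H=A-S$ and $\delta>0$.*

*i. There is a square matrix $M$ with $M^\top SM\prec A$ and*
$$\operatorname{tr}A+\operatorname{tr}S-2\operatorname{tr}(SM)\le d_{\rm B}^2(A,S)+\delta.$$

*ii. There is a symmetric invertible matrix $B\prec I$ with*
$$-\operatorname{tr}(HB)-\operatorname{tr}\big(AB^2(I-B)^{-1}\big)\ge d_{\rm B}^2(A,S)-\delta.$$

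Proposition 3.2 and Lemma 3.3 are proved in Appendix A.

### 3.2 Analysis of the assumptions

Fix a minimizer and a multiplier such that $\Pi$ is differentiable at $\bar w=\bar v-\bar y$. Define

$$
\mathsf v(\omega)=\Pi(\bar w+\omega),\qquad \mathsf y(\omega)=\mathsf v(\omega)-\bar w-\omega,\qquad \sigma(\omega)=\langle J\omega,(I-J)\omega\rangle .
$$

By Moreau's decomposition, $\mathsf v(\omega)\in\mathcal K^*$, $\mathsf y(\omega)\in\mathcal K$ and $\langle\mathsf v(\omega),\mathsf y(\omega)\rangle=0$. Both maps are Lipschitz, and

$$
\mathsf v(\omega)=\bar v+J\omega+o(|\omega|),\qquad \mathsf y(\omega)=\bar y-(I-J)\omega+o(|\omega|). \tag{5}
$$

The next lemma shows that differentiability at this one point already gives second-order information.

**Lemma 3.4.**

*i. The matrix $J$ is symmetric and block diagonal, $0\preceq J\preceq I$, and $J\bar v=\bar v$.*

*ii. If $y\in\mathcal K$ and $\langle y,\bar v\rangle=0$, then $Jy=0$.*

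*iii. Both $\langle\mathsf y(\omega),\bar v\rangle$ and $\langle\mathsf v(\omega),\bar y\rangle$ equal $\frac12\sigma(\omega)+o(|\omega|^2)$.*

*Proof.* The map $\Pi$ acts blockwise and is the gradient of $\Phi(w)=\frac12|\Pi(w)|^2$. Hence $J$ is block diagonal and symmetric. The monotonicity of $\Pi$ and $I-\Pi$ gives $0\preceq J\preceq I$. Differentiating $\Pi(t\bar v-\bar y)=t\bar v$ at $t=1$ completes (i).

In (ii), the function $\langle y,\mathsf v(\omega)\rangle$ is minimal at $\omega=0$, so its gradient $Jy$ vanishes.

For (iii), put $\zeta=\mathsf v(\omega)-\bar v$, so that $\mathsf y(\omega)=\bar y+\zeta-\omega$. The definition of $\Phi$ and Taylor's formula give

$$
\langle\bar v,\zeta\rangle+\tfrac12|\zeta|^2=\Phi(\bar w+\omega)-\Phi(\bar w)=\langle\bar v,\omega\rangle+\tfrac12\langle J\omega,\omega\rangle+o(|\omega|^2).
$$

By (5), this is the first expansion. The second follows from

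$$0=\langle\mathsf v(\omega),\mathsf y(\omega)\rangle=\langle\bar v,\mathsf y(\omega)\rangle+\langle\mathsf v(\omega),\bar y\rangle+\langle\zeta,\zeta-\omega\rangle,$$

since the last term is $-\sigma(\omega)+o(|\omega|^2)$. ∎

By (ii), the difference of two multipliers is orthogonal to both $g'(u)E$ and $\operatorname{range}J$. A regular minimizer therefore has only one multiplier, and $\kappa(u)$ is well defined.

### 3.3 Passing to the simplex

Let $\Delta$ be the standard simplex in $\mathbb R^{n+1}$, with coordinates $z_0,\dots,z_n$. Let $F$ and $G_i$ be the homogenizations of $f-f^*$ and $g_i$ with respect to $z_0$. Put $G=(G_1,\dots,G_p)$, $Z=z_0^{d_0}$ and $N=D+r$.

The value $\lambda=f^*-t$ is feasible in $(2_r)$ if and only if there are forms $U_i$ of degree $N-d_i$, with coefficients in $\mathcal K_i$, such that

$$
(e^\top z)^{N-d_0}(F+tZ)-\sum_i\langle U_i,G_i\rangle\ \ge_c\ 0. \tag{6}
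$$

Let $\pi(x)=(1,x)/(1+e^\top x)$ and $\bar z=\pi(u)$. When working at $u$, we multiply $F$ and $Z$ by $s^{d_0}$, and $G_i$ by $s^{d_i}$. This only rescales the $U_i$ in (6), and it gives $Z(\bar z)=1$ and $G(\bar z)=\bar v$.

A direct calculation shows that $\pi'(u)$ maps $E$, with the norm (4), isometrically onto

$$
\{h\in\mathbb R^{n+1}: e^\top h=0,\ h_j=0\text{ whenever }\bar z_j=0\},\qquad\|h\|^2=\sum_{\bar z_j>0}h_j^2/\bar z_j .
$$

We identify $E$ with this space. Put $\Sigma(z)=\operatorname{Diag}(z)-zz^\top$. Every orthonormal basis $q_1,\dots,q_k$ of $E$ satisfies

$$\Sigma(\bar z)=\sum_{l=1}^k q_lq_l^\top. \tag{7}$$

We write $G'=G'(\bar z)$ and $\Lambda=F-\langle\bar y,G\rangle$.

**Lemma 3.5.** *We have $\Lambda(\bar z)=0$, and $\Lambda'(\bar z)h=s\sum_{j\ge1,\,j\notin\mathcal I}\partial_j\ell(u)h_j$ whenever $e^\top h=0$. Replacing $g'(u)$ by $G'$ and $\nabla^2\ell(u)$ by $\nabla^2\Lambda(\bar z)$ does not change the nondegeneracy condition, the space $T$, or the forms $H$ and $S$ on $T$.*

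*Proof.* Put $\vartheta(x)=s/(1+e^\top x)$. Then $F\circ\pi=\vartheta^{d_0}(f-f^*)$ and $G_i\circ\pi=\vartheta^{d_i}g_i$. Thus $(G_i\circ\pi)'(u)h$ differs from $g_i'(u)h$ by a multiple of $\bar v_i$. By Lemma 3.4(i), $\bar v_i$ lies in the range of the block $J_i$ and in the kernel of $J_i^+-I$. This proves the claims on nondegeneracy, $T$ and $S$.

Next,

$$
\Lambda\circ\pi-(\ell-f^*)=(\vartheta^{d_0}-1)(f-f^*)-\sum_i(\vartheta^{d_i}-1)\langle\bar y_i,g_i\rangle .
$$

In each product both factors vanish at $u$. The derivative of the second factor vanishes on $T$, because $J_i\bar y_i=0$ and $\ell'(u)$ vanishes on $E$. The right-hand side therefore has zero gradient at $u$, and its Hessian vanishes on $T$.

The chain rule now gives the formula for $\Lambda'(\bar z)$. It also gives the claim on $H$, since $\pi$ maps a neighbourhood of $u$ in $u+E$ into $\bar z+E$, and $\Lambda'(\bar z)$ vanishes on $E$. ∎

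From now on, $H$ denotes $\nabla^2\Lambda(\bar z)$ in directions outside $T$ as well. We write forms of degree $d$ as $P=\sum_\gamma\binom d\gamma P_\gamma z^\gamma$, and call the $P_\gamma$ the *normalized coefficients* of $P$.

### 3.4 An upper bound on the error

We obtain the forms $U_i$ by sampling a smooth $\mathcal K$-valued function. The following expansion, of the classical Voronovskaya type, describes the resulting coefficients.

**Lemma 3.6.** *Let $P$ be a fixed vector of forms of degree $d$, let $Y$ be a $C^2$ vector function, and put*

$$U=\sum_{e^\top\beta=N-d}\binom{N-d}{\beta}\,Y\!\Big(\frac{\beta}{N-d}\Big)z^\beta .$$

*Uniformly in $\alpha$, the normalized coefficient $\langle U,P\rangle_\alpha$ equals*

$$
\langle Y,P\rangle-\frac1N\sum_{j,l}\Sigma_{jl}\Big(\tfrac12\langle Y,\partial_j\partial_lP\rangle+\langle\partial_jY,\partial_lP\rangle\Big)+O\big(\|Y\|_{C^2(\Delta)}N^{-2}\big),
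$$

*where all functions are evaluated at $z=\alpha/N$.*

*Proof.* Let $\gamma$ count the colours in $d$ draws without replacement from an urn containing $\alpha_j$ balls of colour $j$. Multiplying out gives

$$\langle U,P\rangle_\alpha=\mathbb E\,\Big\langle Y\Big(z-\frac{\gamma-dz}{N-d}\Big),P_\gamma\Big\rangle .$$

Expanding the falling factorials shows that $\gamma$ has probability

$$
\binom d\gamma\Big(z^\gamma-\frac1{2N}\Big(\sum_jz_j\partial_j^2z^\gamma-d(d-1)z^\gamma\Big)\Big)+O(N^{-2}).
$$

Euler's identity then yields

$$
\mathbb EP_\gamma=P-\frac1{2N}\sum_{j,l}\Sigma_{jl}\partial_j\partial_lP+O(N^{-2}),\qquad
\mathbb E[(\gamma-dz)_jP_\gamma]=\sum_l\Sigma_{jl}\partial_lP+O(N^{-1}).
$$

A first-order Taylor expansion of $Y$ finishes the proof. ∎

The next lemma chooses how the multiplier should vary near $\bar z$.

**Lemma 3.7.** *Let $u$ be regular and $\delta>0$. There is a linear map $W:\mathbb R^{n+1}\to\mathbb R^m$ such that*

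$$Q[h]=H[h]+2\langle(I-J)Wh,G'h\rangle-\sigma(Wh)$$

*is positive definite on $E$, and*

$$\sum_{l=1}^k\Big(\tfrac12H[q_l]+\langle(I-J)Wq_l,G'q_l\rangle\Big)\le\kappa(u)+\delta. \tag{8}$$

*Proof.* It suffices to define $W$ on $E$. Take $M$ from Lemma 3.3(i), and let $V:E\to T$ be the orthogonal projection onto $T$ followed by $I-M$. Put $W=J^+G'V+W_0$, where $W_0:E\to\ker J$ is still to be chosen. Then $\sigma(Wh)=S[Vh]$, and for $h\in T$,

$$Q[h]=H[h]+2S(Vh,h)-S[Vh]=A[h]-S[Mh].$$

The map $W_0$ contributes $2\langle W_0h,G'h\rangle$ to $Q[h]$. The linear functions $h\mapsto\langle\omega,G'h\rangle$ with $\omega\in\ker J$ have common kernel $T$ in $E$. This contribution can thus be any quadratic form on $E$ that vanishes on $T$.

Choose it so that $Q=(A-M^\top SM)\oplus\delta'I$ on $T\oplus T^\perp$, where $\delta'>0$ and $k\delta'\le\delta$. Twice the left-hand side of (8) is then

$$\sum_l\big(Q[q_l]+S[Vq_l]\big)\le\operatorname{tr}A+\operatorname{tr}S-2\operatorname{tr}(SM)+\delta\le2\kappa(u)+2\delta .\qquad∎$$

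**Proposition 3.8.** *Let Assumption 2.2 hold and let every minimizer be regular. Then there are finitely many minimizers, and $\limsup_r r\cdot\operatorname{err}(r)\le\max_u\kappa(u)$.*

*Proof.* Fix $\delta>0$. We proceed in three steps.

*Step 1: a multiplier near a minimizer.* Take $W$ from Lemma 3.7. Let $\rho$ be a smooth even probability density supported in the unit ball. For $\eta\ge0$ define

$$Y^\eta(z)=\int\mathsf y\big(W(z-\bar z)+\eta\zeta\big)\rho(\zeta)\,d\zeta\ \in\ \mathcal K .$$

With $h=z-\bar z$, equation (5) and Lemma 3.4(iii) give

$$
\begin{aligned}
F-\langle Y^\eta,G\rangle&=\Lambda-\langle Y^\eta,\bar v\rangle-\langle Y^\eta-\bar y,G-\bar v\rangle\\
&=\Lambda'(\bar z)h+\tfrac12Q[h]+O(\eta^2)+o(|h|^2+\eta^2).
\end{aligned}
$$

For $z\in\Delta$, Lemma 3.5 and strict complementarity show that $\Lambda'(\bar z)h$ is at least a positive constant times $\operatorname{dist}(h,E)$. Since $Q$ is positive definite on $E$, there are $c,C>0$ such that

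$$F(z)-\langle Y^\eta(z),G(z)\rangle\ge c|z-\bar z|^2-C\eta^2 \tag{9}$$

for $z\in\Delta$ near $\bar z$ and small $\eta\ge0$. Taking $\eta=0$ shows that each minimizer is isolated. By compactness there are finitely many.

As $\mathsf y$ is Lipschitz, for $\eta>0$ the first derivatives of $Y^\eta$ are $O(1)$ and the second derivatives are $O(1/\eta)$. Moving a derivative onto $\rho$ and using (5), we also find that

$$(Y^\eta)'(z)\to-(I-J)W\qquad\text{as }\eta\to0\text{ with }|z-\bar z|=O(\eta). \tag{10}$$

Set $\eta=\eta_0/\sqrt N$, where $\eta_0>0$ satisfies $C\eta_0^2\le\delta$ at every minimizer.

*Step 2: a multiplier on the whole simplex.* Suppose $z\in\Delta$ is not the image of a minimizer. Then some $y\in\mathcal K$ satisfies $F(z)-\langle y,G(z)\rangle>0$. If $G(z)\notin\mathcal K^*$, this follows by separating and scaling. If $G(z)\in\mathcal K^*$, Assumption 2.2 forces $z_0>0$, so $F(z)>0$ and we can take $y=0$. The same $y$ works in a neighbourhood of $z$.

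Cover $\Delta$ by finitely many such neighbourhoods together with those on which (9) holds. Combine the corresponding multipliers by a smooth partition of unity that does not depend on $N$, after undoing the rescaling at each minimizer. This gives maps $Y_N:\Delta\to\mathcal K$ with the following properties:

- They are bounded in $C^1$, and $\|Y_N\|_{C^2}=O(\sqrt N)$.
- Near the image of each minimizer, they agree with the multiplier of Step 1.
- The functions $F-\langle Y_N,G\rangle$ converge uniformly to a continuous function that is positive except at the images of the minimizers.

*Step 3: the coefficients.* Build $U_i$ from the $i$th block of $Y_N$ as in Lemma 3.6, and put $t=(\max_u\kappa(u)+3\delta)/N$. Lemma 3.6 also applies to the first term of (6), with $Y=1$. The normalized coefficient of the left-hand side of (6) at $\alpha$ is therefore $(F-\langle Y_N,G\rangle)(\alpha/N)+O(1/N)$.

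Suppose that for infinitely many $N$ the coefficient at some $\alpha_N$ is negative. Along a subsequence, $\alpha_N/N$ then converges to the image $\bar z$ of a minimizer $u$, and (9) gives $|\alpha_N/N-\bar z|=O(N^{-1/2})$.

Now use the full expansion of Lemma 3.6, whose remainder is $O(N^{-3/2})$, in the normalization belonging to $u$. By (7)–(10), $N$ times the coefficient is at least

$$Nt-C\eta_0^2-(\kappa(u)+\delta)+o(1)\ge\delta+o(1).$$

This is a contradiction. Hence (6) holds for all large $N$. Since $N/r\to1$ and $\delta$ was arbitrary, the result follows. ∎

### 3.5 A matching lower bound

We now construct linear functionals that are non-negative on every certificate. Fix a minimizer $u$, and identify $E$ with $\mathbb R^k$ through an orthonormal basis $q_1,\dots,q_k$.

If $\bar z_j>0$, let $\phi_j\in\mathbb R^k$ have the entries $(q_l)_j/\bar z_j$. Otherwise let $\phi_j=0$. Then $\sum_j\bar z_j\phi_j=0$ and $\sum_j\bar z_j\phi_j\phi_j^\top=I$. For $\theta\in\mathbb R^k$ and a form $P$, define

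$$z(\theta)_j=\frac{\bar z_j\exp\langle\theta,\phi_j\rangle}{\sum_l\bar z_l\exp\langle\theta,\phi_l\rangle},\qquad \hat P(\theta)=P(z(\theta)).$$

The map $z(\theta)$ takes values in $\Delta\cap(\bar z+E)$, and its derivative at $0$ is the identity of $E$. Hence $\hat G'(0)=G'$, $\nabla\hat\Lambda(0)=0$ and $\nabla^2\hat\Lambda(0)=H$ on $E$.

The first lemma supplies points that are feasible after a small shift of the constraints.

**Lemma 3.9.** *Suppose that parts (i) and (ii) of Definition 2.3 hold at $u$, and let $b\in\mathbb R^m$. For $\tau$ in a bounded subset of $T$ and small $\epsilon>0$, there are vectors $\theta_\epsilon(\tau)=\tau+o(1)$ such that*

$$
\hat G(\epsilon\theta_\epsilon(\tau))+\epsilon^2b\in\mathcal K^*,\qquad
\hat F(\epsilon\theta_\epsilon(\tau))=\epsilon^2\big(\tfrac12A[\tau]-\langle\bar y,b\rangle+o(1)\big).
$$

*The $o(1)$ terms are uniform in $\tau$.*

*Proof.* The continuous map $\Omega(\theta,\omega)=\hat G(\theta)-\mathsf v(\omega)$ has the form $\Omega(\zeta)=\Omega'\zeta+\Omega_1(\zeta)$, where $\Omega'=(G',-J)$ and $\Omega_1(\zeta)=o(|\zeta|)$. By nondegeneracy, $\Omega'$ is onto. The vector $\zeta_0=\epsilon(\tau,J^+G'\tau)$ lies in its kernel.

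The continuous map

$$\zeta\mapsto-(\Omega')^+\big(\epsilon^2b+\Omega_1(\zeta_0+\zeta)\big)$$

sends the ball $|\zeta|\le\epsilon$ into a concentric ball of radius $o(\epsilon)$. By Brouwer's theorem it has a fixed point $\zeta=o(\epsilon)$. Writing $\zeta_0+\zeta=(\epsilon\theta_\epsilon(\tau),\omega)$, we obtain $\hat G(\epsilon\theta_\epsilon(\tau))+\epsilon^2b=\mathsf v(\omega)\in\mathcal K^*$.

At this point, $\hat F=\hat\Lambda+\langle\bar y,\mathsf v(\omega)\rangle-\epsilon^2\langle\bar y,b\rangle$. The second claim follows from Lemma 3.4(iii), since $\sigma(J^+G'\tau)=S[\tau]$. ∎

From now on let $\epsilon=N^{-1/2}$ and $\xi_\alpha=\epsilon\sum_j\alpha_j\phi_j$. A function $\Psi:\mathbb R^k\to\mathbb R$ defines a linear functional on forms of degree $N$ by

$$L(z^\alpha)=\bar z^\alpha\exp\Psi(\xi_\alpha)\ge0 .$$

For a vector of forms $P$ of degree $d$, let $\gamma$ be multinomial with parameters $(d,\bar z)$, and put $X=\sum_j\gamma_j\phi_j$. Define

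$$w_d(\xi)=\mathbb E\exp\Psi(\xi+\epsilon X),\qquad \mathcal MP(\xi)=\frac{\mathbb E[P_\gamma\exp\Psi(\xi+\epsilon X)]}{w_d(\xi)} .$$

Then for $e^\top\beta=N-d$,

$$L(z^\beta P)=\bar z^\beta\,w_d(\xi_\beta)\,\mathcal MP(\xi_\beta). \tag{11}$$

We apply $\mathcal M$ to $G$ block by block.

**Lemma 3.10.** *If $\Psi$ is smooth with bounded derivatives of orders one to three, then*

$$\mathcal MP(\xi)=\hat P(\epsilon\nabla\Psi(\xi))+\tfrac12\epsilon^2\langle\nabla^2\Psi(\xi),\nabla^2\hat P(0)\rangle+O(\epsilon^3).$$

*The trace inner product is taken for each component of $P$. The remainder is uniform in $\xi$, and depends on $\Psi$ only through the bounds on its derivatives.*

*Proof.* Put $\theta=\epsilon\nabla\Psi(\xi)$. Reweighting the law of $\gamma$ by $\exp\langle\theta,X\rangle$ gives the multinomial law with parameters $(d,z(\theta))$, under which $P_\gamma$ has mean $\hat P(\theta)$. Taylor expansion of $\Psi$ thus gives

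$$\mathcal MP(\xi)=\hat P(\theta)+\tfrac12\epsilon^2\operatorname{Cov}\big(\nabla^2\Psi(\xi)[X],P_\gamma\big)+O(\epsilon^3).$$

As $\theta=O(\epsilon)$, the covariance may be taken under the original law.

Differentiate the identity $\hat P(\theta)\,\mathbb E\exp\langle\theta,X\rangle=\mathbb E[P_\gamma\exp\langle\theta,X\rangle]$ twice at $\theta=0$. Since $\mathbb EX=0$, this gives $\nabla^2\hat P(0)=\operatorname{Cov}(XX^\top,P_\gamma)$. ∎

By (11), it suffices to arrange that $\mathcal MG(\xi)\in\mathcal K^*$ for every $\xi$. We would like to take $\Psi(\xi)=\frac12B[\xi]$, with $B$ from Lemma 3.3(ii), but this choice need not satisfy the conic constraints. The proof below modifies its slopes using only the convexity of $\mathcal K^*$.

**Proposition 3.11.** *Let Assumption 2.1 hold and let $u$ be a regular minimizer. Then $\liminf_r r\cdot\operatorname{err}(r)\ge\kappa(u)$.*

*Proof.* We may assume $T\neq\{0\}$. Let $B\prec I$ be symmetric and invertible on $T$, and extend it by zero on $T^\perp$. Choose the basis of $E$ so that $B$ is diagonal. Let $B_+$ be its positive part, and put $b=\frac12\langle B,\nabla^2\hat G(0)\rangle$.

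We fix $R\ge2$, let $N\to\infty$, and only afterwards let $R\to\infty$. The constants $C,C_0,c,c_1$ below depend on neither $R$ nor $N$. The terms $O(\cdot)$ and $o(\cdot)$, and the threshold for "large $N$", may depend on $R$.

*Step 1: a function with admissible slopes.* Let $\tau$ range over the points of $T$ whose coordinates lie in $\epsilon\mathbb Z\cap[-R',R']$, where $R'=\|B\|(R+2)$. Split $\tau=(\tau_+,\tau_-)$ according to the signs of the $B_{ll}$. With $\theta_\epsilon$ from Lemma 3.9, define

$$\psi_\epsilon(\xi)=\max_{\tau_+}\min_{\tau_-}\Big(\langle\theta_\epsilon(\tau),\xi\rangle-\sum_{B_{ll}\ne0}\frac{\tau_l^2}{2B_{ll}}\Big).$$

This function is continuous and piecewise affine. Outside finitely many hyperplanes its gradient is $\theta_\epsilon(\tau)$, where $\tau$ is an optimal pair.

Uniformly for bounded $\xi$, the expression in brackets is

$$\tfrac12B[\xi]-\sum_{B_{ll}\ne0}\frac{(\tau_l-B_{ll}\xi_l)^2}{2B_{ll}}+o(1).$$

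Hence $\psi_\epsilon$ converges locally uniformly to a function $\psi$. For $|\xi|\le R+2$ we have $\psi(\xi)=\frac12B[\xi]$, and the optimal pairs converge uniformly to $B\xi$. Taking $\tau_-=0$ shows that $\psi(\xi)\le\frac12B_+[\xi]$ everywhere.

Let $\Psi^0_\epsilon$ and $\Psi^R$ be the convolutions of $\psi_\epsilon$ and $\psi$ with a fixed smooth even probability density on the unit ball, rescaled to radius $R^{-2}$. Then

$$\nabla\Psi^0_\epsilon(\xi)=\int\theta_\epsilon(\tau)\,d\nu_\xi(\tau)$$

for a probability measure $\nu_\xi$ on the grid. For large $N$ we have $|\nabla^j\Psi_\epsilon^0|\le CR^{2j-1}$ for $j=1,2,3$. For $|\xi|\le R$, the measure $\nu_\xi$ is supported within distance $CR^{-2}$ of $B\xi$, and $\nabla^2\Psi^0_\epsilon(\xi)\to B$ uniformly.

*Step 2: the size of the violation.* Let $\mathcal M^0$ be the operator $\mathcal M$ belonging to $\Psi^0_\epsilon$. Put $e_R(\xi)=R^{-1}$ for $|\xi|\le R$, and $e_R(\xi)=R^3$ otherwise.

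By Taylor's formula, $\hat P(\epsilon\nabla\Psi_\epsilon^0(\xi))$ differs from $\int\hat P(\epsilon\theta_\epsilon(\tau))\,d\nu_\xi$ by at most $C\epsilon^2$ times the squared diameter of $\theta_\epsilon(\operatorname{supp}\nu_\xi)$. For large $N$ this is at most $C\epsilon^2e_R(\xi)$. By Lemma 3.9 and convexity,

$$v_\xi=\int\big(\hat G(\epsilon\theta_\epsilon(\tau))+\epsilon^2b\big)\,d\nu_\xi(\tau)$$

lies in $\mathcal K^*$, and $v_\xi=\bar v+O(\epsilon)$. Note also that $\frac12\langle B,\nabla^2\hat F(0)\rangle-\langle\bar y,b\rangle=\frac12\operatorname{tr}(HB)$.

Lemmas 3.9 and 3.10, together with the bounds of Step 1, now give a constant $C_0>0$ such that, for large $N$ and all $\xi$,

$$
\begin{aligned}
|\mathcal M^0G(\xi)-v_\xi|&\le C_0\epsilon^2e_R(\xi),\\
\mathcal M^0F(\xi)&\le\epsilon^2\big(\tfrac12A[B\xi]+\tfrac12\operatorname{tr}(HB)+C_0e_R(\xi)\big).
\end{aligned}\tag{12}
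$$

*Step 3: removing the violation.* The affine space $\bar v+G'E$ meets the interior of $\mathcal K^*$. Otherwise, Assumption 2.1 and separation would give a nonzero $y\in\mathcal K$ orthogonal to $\bar v$ and to $G'E$. Lemma 3.4(ii) would then give $Jy=0$, contradicting nondegeneracy.

Hence there are a basis $h_1,\dots,h_k$ of $E$ and a radius $c>0$ such that $\mathcal K^*$ contains the ball of radius $c$ about each $\bar v+G'h_l$. Choose $c_1>0$ with $\max_l|\langle h_l,\xi\rangle|\ge2c_1|\xi|$ for all $\xi$. Choose a smooth $\chi:\mathbb R\to\mathbb R$ with $R^{-1}\le\chi'\le R^3$, such that $\chi'=R^{-1}$ on $[-c_1R,c_1R]$ and $\chi'=R^3$ outside $(-2c_1R,2c_1R)$. We define $L$ and $\mathcal M$ using

$$\Psi_\epsilon(\xi)=\Psi^0_\epsilon(\xi)+\frac{2C_0\epsilon}{c}\sum_{l=1}^k\chi(\langle h_l,\xi\rangle).$$

The gradient of the added term is $\epsilon\mu(\xi)h(\xi)$, where $h(\xi)$ is a convex combination of the $h_l$ and

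$$\frac{2C_0}{c}\,e_R(\xi)\ \le\ \mu(\xi)\ \le\ C\min\Big\{R^3,\ \frac{1+|\xi|^4}{R}\Big\}. \tag{13}$$

Lemma 3.10 gives $\mathcal MP=\mathcal M^0P+\epsilon^2\mu\,\hat P'(0)h+O(\epsilon^3)$. With (12) and (13), we obtain

$$\mathcal MG(\xi)=(1-\epsilon^2\mu)\,v_\xi+\epsilon^2\mu\,(\bar v+G'h+\zeta),\qquad|\zeta|\le c/2+O(\epsilon).$$

For large $N$ it follows that $\mathcal MG(\xi)\in\mathcal K^*$ for every $\xi$. In the same way,

$$N\,\mathcal MF(\xi)\le\Theta_R(\xi):=\tfrac12A[B\xi]+\tfrac12\operatorname{tr}(HB)+C\,\frac{1+|\xi|^4}{R}. \tag{14}$$

*Step 4: the objective value.* Apply $L$ to any certificate (6). By (11) and Step 3, $L\langle U_i,G_i\rangle\ge0$ for each $i$. Therefore

$$t\;\mathbb E\big[w_{d_0}(\xi_\beta)\,\mathcal MZ(\xi_\beta)\big]\ \ge\ -\,\mathbb E\big[w_{d_0}(\xi_\beta)\,\mathcal MF(\xi_\beta)\big],$$

where $\beta$ is multinomial with parameters $(N-d_0,\bar z)$.

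The vector $\xi_\beta$ is $N^{-1/2}$ times a sum of $N-d_0$ independent copies of a bounded centred vector with identity covariance. It converges in law to a standard normal vector $\xi$, and $\mathbb E\exp(C'|\xi_\beta|)$ stays bounded for each $C'$.

We have $\mathcal MZ=1+O(\epsilon)$ and $w_{d_0}=(1+O(\epsilon))\exp\Psi_\epsilon$. The functions $\Psi_\epsilon$ are uniformly Lipschitz and converge locally uniformly to $\Psi^R$. We may thus pass to the limit, and (14) gives

$$\liminf_{r\to\infty}r\cdot\operatorname{err}(r)\ \ge\ -\frac{\mathbb E[\Theta_R(\xi)\exp\Psi^R(\xi)]}{\mathbb E\exp\Psi^R(\xi)} .$$

Finally let $R\to\infty$. Then $\Psi^R(\xi)\to\frac12B[\xi]$ and $\Psi^R(\xi)\le\frac12B_+[\xi]+1$. As $B_+\prec I$, dominated convergence applies. The weight $\exp(\frac12B[\xi])$ turns the standard normal law into the normal law with covariance $(I-B)^{-1}$. The right-hand side therefore tends to

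$$-\tfrac12\operatorname{tr}\big(AB^2(I-B)^{-1}\big)-\tfrac12\operatorname{tr}(HB).$$

Lemma 3.3(ii) completes the proof. ∎

### 3.6 Further discussion

Under the assumptions of Theorem 3.1, extrapolation removes the leading error:

$$2\operatorname{val}(2_{2r})-\operatorname{val}(2_r)=f^*+o(1/r).$$

The extrapolated value need not be a lower bound on $f^*$.

Proposition 3.8 did not use Assumption 2.1, so it allows equality constraints. The matching lower bound can then fail.

**Example 3.12.** Minimize $f=(x_1-x_2)^2$ over $\mathbb R_+^2$ subject to $1-x_1-x_2\in\{0\}$ and $2-x_1-x_2\ge0$. The minimizer $u=(\frac12,\frac12)$ is regular. The space $T$ is spanned by $h=(1,-1)$, with $\|h\|_u^2=2$, $H[h]=8$ and $S=0$. Thus $\kappa(u)=2$.

Now consider

$$P=(x_1+x_2)^rf+\frac{(x_1+x_2)^{r+2}}{r+1}.$$

Its normalized coefficients are $(\alpha_1-\alpha_2)^2/((r+1)(r+2))\ge0$. The polynomial $(1+x_1+x_2)^r(f+\frac1{r+1})-2^rP$ vanishes on the line $x_1+x_2=1$. It is therefore $1-x_1-x_2$ times a polynomial of degree at most $r+1$. Hence $\operatorname{err}(r)\le1/(r+1)$, and $\limsup_r r\cdot\operatorname{err}(r)\le1<\kappa(u)$.

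## 4 Applications of the error formula

In this section Assumptions 2.1 and 2.2 hold, and the problem has a unique minimizer $u$, which is regular. We call $\lim_r r\cdot\operatorname{err}(r)$ the *error constant* of the formulation. Since $J$ is block diagonal, $S$ is a sum of contributions from the individual constraints.

### 4.1 Polynomial optimization with scalar inequalities

For $\mathcal K_i^*=\mathbb R_+$, the projection is differentiable away from $0$. The block $J_i$ is $1$ for an inactive constraint, and $0$ for an active constraint with positive multiplier. So $T$ is the tangent space of the active constraints, including the sign constraints, and $S=0$.

**Corollary 4.1.** *The error constant of such a POP is $\frac12\operatorname{tr}H$, where the trace is taken over $T$ in the metric (4). It is positive unless $T=\{0\}$.*

### 4.2 Polynomial semi-definite optimization

Let $\mathcal K_i^*$ be a cone of positive semi-definite matrices. The projection is differentiable at $\bar v_i-\bar y_i$ exactly when this matrix is nonsingular, which is the usual strict complementarity.

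Its derivative is given by the Daleckii–Krein formula [2]. In an eigenbasis with eigenvalues $\lambda_j$, the map $J_i$ multiplies the entry $(j,l)$ by $1$ if $\lambda_j,\lambda_l>0$, by $0$ if $\lambda_j,\lambda_l<0$, and by $\lambda_j/(\lambda_j-\lambda_l)$ if $\lambda_j>0>\lambda_l$. The constraint therefore contributes

$$2\operatorname{tr}\big(\bar y_i\,(g_i'(u)h)\,\bar v_i^{\,+}\,(g_i'(u)h)\big)$$

to $S[h]$. This is the known curvature term of semi-definite optimization [4]. The error constant of a PSDP is thus computed from the data of the standard second-order test and the metric (4).

### 4.3 Polynomial second-order cone optimization

We first recall the curvature at a smooth boundary point. The lemma also applies to the smooth parts of the exponential and power cones.

**Lemma 4.2.** *Suppose that near $\bar v_i$ the cone $\mathcal K_i^*$ is $\{\varphi\ge0\}$, where $\varphi$ is $C^2$, $\varphi(\bar v_i)=0$ and $\nabla\varphi(\bar v_i)\neq0$. Let $\bar y_i=\mu\nabla\varphi(\bar v_i)$ with $\mu>0$. Then $J_i$ exists and has range $\nabla\varphi(\bar v_i)^\perp$. The constraint contributes $-\mu\nabla^2\varphi(\bar v_i)[g_i'(u)h]$ to $S[h]$.*

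*Proof.* By convexity, $-\nabla^2\varphi(\bar v_i)$ is positive semi-definite on $\nabla\varphi(\bar v_i)^\perp$. The implicit function theorem therefore solves the equations $v-\mu'\nabla\varphi(v)=w$ and $\varphi(v)=0$ for $(v,\mu')$ near $(\bar v_i,\mu)$. The solution $v$ is the projection of $w$. Linearizing these equations shows that $J_i^+$ is the compression of $I-\mu\nabla^2\varphi(\bar v_i)$ to $\nabla\varphi(\bar v_i)^\perp$. ∎

The *scalar formulation* of a PSOCP replaces each second-order cone constraint by $(g_i)_1\ge0$ and $\varphi(g_i)\ge0$, where $\varphi(v)=\frac12(v_1^2-\sum_{j>1}v_j^2)$.

**Corollary 4.3.** *Suppose that every constraint is scalar or a second-order cone constraint, and that $g_i(u)\neq0$ for those of the second kind. With $A$ and $S$ taken from the conic formulation, the two error constants are*

$$\kappa_{\rm conic}=\tfrac12d_{\rm B}^2(A,S),\qquad\kappa_{\rm scalar}=\tfrac12\operatorname{tr}A .$$

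*We have $\kappa_{\rm conic}\le\kappa_{\rm scalar}$ if $S\preceq4A$, and $\kappa_{\rm conic}\ge\kappa_{\rm scalar}$ if $S\succeq4A$. If $H\succeq0$ on $T$, then $\kappa_{\rm conic}\le\kappa_{\rm scalar}-\frac12\operatorname{tr}S$.*

*Proof.* The projection is not differentiable at a boundary point of the cone. So each active cone constraint has $\bar y_i=\mu_i\nabla\varphi(\bar v_i)$ with $\mu_i>0$.

In the scalar formulation, the constraints $(g_i)_1\ge0$ are inactive and the $\mu_i$ serve as multipliers. By Lemma 4.2 and the chain rule, nondegeneracy and $T$ are unchanged, and the Hessian of the new Lagrangian on $T$ is $H+S=A$. Thus $u$ remains regular, and the formulas follow from Theorem 3.1.

For the comparisons, note that $\operatorname{tr}(A^{1/2}SA^{1/2})^{1/2}=\operatorname{tr}(S^{1/2}AS^{1/2})^{1/2}$. This quantity is monotone in $A$. It equals $\frac12\operatorname{tr}S$ at $A=S/4$, and $\operatorname{tr}S$ at $A=S$. ∎

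**Example 4.4.** Let $n\ge2$, and let $Q\succ-I$ be symmetric with $Qe=0$. Consider

$$\min\big\{\tfrac12x^\top Qx-e^\top x\;:\;|x|\le\sqrt n,\ \ e^\top x\le n+1,\ \ x\in\mathbb R^n_+\big\}.$$

The objective equals $\frac12(I+Q)[x-e]+\frac12(n-|x|^2)-n$, so $u=e$ is the unique minimizer. It is regular, with $T=e^\perp$, $H=Q$ and $S[h]=|h|^2$. On $T$ we have $\|h\|_u^2=|h|^2/(n+1)$.

If $\lambda_1,\dots,\lambda_{n-1}$ are the eigenvalues of $Q$ on $T$, then

$$\kappa_{\rm conic}=\frac{n+1}2\sum_j\big(\sqrt{1+\lambda_j}-1\big)^2,\qquad\kappa_{\rm scalar}=\frac{n+1}2\sum_j(1+\lambda_j).$$

When all the $\lambda_j$ equal $\lambda$, the ratio is $(1-(1+\lambda)^{-1/2})^2$. This takes every value in $[0,\infty)$ as $\lambda$ ranges over $(-1,\infty)$.

| $\lambda$ | $-0.99$ | $-0.75$ | $0$ | $0.21$ | $3$ |
|---|---|---|---|---|---|
| $\kappa_{\rm conic}/\kappa_{\rm scalar}$ | $81$ | $1$ | $0$ | $1/121$ | $1/4$ |

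*Table 1: Exact ratios of the error constants in Example 4.4.*

One can also go in the other direction, and add curvature to a scalar constraint.

**Corollary 4.5.** *Consider a POP whose unique minimizer is regular, with total curvature $A$ and an active constraint $g_1\ge0$. For every positive semi-definite form $S$ on $T$, this constraint can be written as a second-order cone constraint so that the error constant becomes $\frac12d_{\rm B}^2(A,S)$. For $S=A$ the error is $o(1/r)$. If $(1-\delta)A\preceq S\preceq(1+\delta)A$, the new constant is at most $\delta^2$ times the old one.*

*Proof.* If $g_1$ is the constraint of Assumption 2.2, first add an inactive copy of it with a larger $a_0$. Let $\mu>0$ be the multiplier of $g_1$, and choose a matrix $V$ with $\mu|Vh|^2=S[h]$ on $T$. Replace $g_1\ge0$ by the equivalent constraint

$$\big(g_1(x)+\tfrac12|Vx|^2,\ 1,\ Vx\big)\in\{(v_1,v_2,v_3):v_1,v_2\ge0,\ 2v_1v_2\ge|v_3|^2\}.$$

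This cone is a rotation of a second-order cone. Apply Lemma 4.2 with $\varphi=v_1-|v_3|^2/(2v_2)$. The composition of $\varphi$ with the new polynomial vector is $g_1$. As in Corollary 4.3, it follows that $u$ remains regular with the same $T$ and $A$, while the curvature of the cone is now $S$.

For the last claim, write $S=A^{1/2}XA^{1/2}$. By polar decomposition, $A^{1/2}X^{1/2}=S^{1/2}O$ for an orthogonal matrix $O$. Then (3) gives

$$d_{\rm B}^2(A,S)\le\|A^{1/2}(I-X^{1/2})\|_F^2\le\delta^2\operatorname{tr}A .\qquad∎$$

Choosing $V$ well requires an estimate of the curvature at the minimizer. Every choice of $V$, however, gives valid lower bounds.

## 5 Conclusion

For cones with nonempty interior, a linearly bounded feasible set and regular minimizers, we have determined the coefficient of $1/r$ in the error of the Dickinson–Povh hierarchy. It measures, in the Bures distance, how far the curvature of the cones is from the total curvature of the problem. The hierarchy therefore benefits from curved cones when their curvature matches that of the problem, and it suffers when they are much more curved.

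Three cases are not settled by these results. When the constant is zero, we obtain only $o(1/r)$. With equality constraints, we obtain only an upper bound. Finally, the redundant semi-definite constraint used in [9] to strengthen the hierarchy violates Definition 2.3, so the formula does not apply to that variant.

## References

[1] M. Bardi and S. Faggian. Hopf-type estimates and formulas for nonconvex nonconcave Hamilton–Jacobi equations. *SIAM J. Math. Anal.*, 29, 1998.

[2] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[3] R. Bhatia, T. Jain and Y. Lim. On the Bures–Wasserstein distance between positive definite matrices. *Expo. Math.*, 37, 2019.

[4] J. F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, 2000.

[5] F. H. Clarke. A new approach to Lagrange multipliers. *Math. Oper. Res.*, 1, 1976.

[6] E. de Klerk, M. Laurent and P. A. Parrilo. A PTAS for the minimization of polynomials of fixed degree over the simplex. *Theoret. Comput. Sci.*, 361, 2006.

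[7] P. Diaconis and D. Freedman. Finite exchangeable sequences. *Ann. Probab.*, 8, 1980.

[8] P. J. C. Dickinson and J. Povh. On an extension of Pólya's Positivstellensatz. *J. Global Optim.*, 61, 2015.

[9] P. J. C. Dickinson and J. Povh. A new approximation hierarchy for polynomial conic optimization. *Comput. Optim. Appl.*, 73, 2019.

[10] D. Dorsch, W. Gómez and V. Shikhman. Sufficient optimality conditions hold for almost all nonlinear semidefinite programs. *Math. Program.*, 158, 2016.

[11] D. Drusvyatskiy and A. S. Lewis. Generic nondegeneracy in convex optimization. *Proc. Amer. Math. Soc.*, 139, 2011.

[12] L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[13] O. Heijmans-Kuryatnikova, J. C. Vera and L. F. Zuluaga. Degree bounds for Positivstellensätze of general semialgebraic sets. arXiv:2605.15821, 2026.

[14] L. Huang and J. Nie. Finite convergence of the Moment-SOS hierarchy for polynomial matrix optimization. arXiv:2403.17241, 2024.

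[15] F. Kirschner and E. de Klerk. Convergence rates of RLT and Lasserre-type hierarchies for the generalized moment problem over the simplex and the sphere. arXiv:2103.02924, 2021.

[16] J. B. Lasserre. A Lagrangian relaxation view of linear and semidefinite hierarchies. *SIAM J. Optim.*, 23, 2013.

[17] N. H. A. Mai, V. Magron, J. B. Lasserre and K.-C. Toh. Tractable hierarchies of convex relaxations for polynomial optimization on the nonnegative orthant. arXiv:2209.06175, 2022.

[18] J. Nie. Optimality conditions and finite convergence of Lasserre's hierarchy. *Math. Program.*, 146, 2014.

[19] V. Powers and B. Reznick. A new bound for Pólya's theorem with applications to polynomials positive on polyhedra. *J. Pure Appl. Algebra*, 164, 2001.

[20] R. T. Rockafellar. Maximal monotone relations and the second derivatives of nonsmooth functions. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 2, 1985.

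[21] A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas and J. Vera. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638, 2026.

[22] J. A. Zeiss, G. Koßmann, R. Schwonnek and M. Plávala. Finite de Finetti for convex bodies and polynomial optimization. arXiv:2601.15184, 2026.

## A Proofs for Subsection 3.1

*Proof of Lemma 3.3.* These are variants of the variational formulas in [3].

For (i), let $O$ attain the minimum in (3), and put $M=t\,(S^{1/2})^+OA^{1/2}$ with $0<t<1$. Then $M^\top SM\preceq t^2A\prec A$ and $\operatorname{tr}(SM)=t\operatorname{tr}(A^{1/2}SA^{1/2})^{1/2}$. Take $t$ close to $1$.

For (ii), write $B=I-M$ with $M\succ0$. Then

$$-\operatorname{tr}(HB)-\operatorname{tr}\big(AB^2(I-B)^{-1}\big)=\operatorname{tr}A+\operatorname{tr}S-\operatorname{tr}(AM^{-1})-\operatorname{tr}(SM).$$

For $t>0$, let $X=A^{1/2}(S+tI)A^{1/2}$ and $M=A^{1/2}X^{-1/2}A^{1/2}$. We have $\operatorname{tr}(AM^{-1})=\operatorname{tr}X^{1/2}$ and $\operatorname{tr}(SM)\le\operatorname{tr}X^{1/2}$. Take $t$ small, and perturb $M$ slightly so that $I-M$ is invertible. ∎

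*Proof of Proposition 3.2.* The argument combines standard ideas: generic calmness as in [5], and Rademacher's theorem as in [11, 20]. The semi-definite case is treated in [10].

We use two facts about locally Lipschitz maps from $\mathbb R^q$ to itself [12]. Such a map sends null sets to null sets. It also sends the set of points where its derivative is singular or does not exist to a null set.

*Multipliers exist.* Let $V(c,b)\in(-\infty,\infty]$ be the optimal value of the perturbed problem. It is lower semi-continuous, because the feasible sets are locally uniformly bounded. Choose $v^\circ$ such that the closed unit ball about $v^\circ$ lies in $\mathcal K^*$.

The function $t\mapsto V(c,b+tv^\circ)$ is non-increasing, so it is differentiable almost everywhere on the interval where it is finite. By Fubini's theorem, for almost every $(c,b)$ with $V(c,b)<\infty$ there is a $C\ge0$ such that

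$$V(c,b+tv^\circ)\ge V(c,b)-Ct\qquad\text{for small }t\ge0.$$

Any $x\ge0$ is feasible for $b+tv^\circ$ when $t=\operatorname{dist}(g(x)+b,\mathcal K^*)$. Hence every minimizer $u$ locally minimizes

$$f(x)-c^\top x+C\operatorname{dist}(g(x)+b,\mathcal K^*)$$

over $\mathbb R^n_+$. It also minimizes the convex function obtained by linearizing $f$ and $g$ at $u$. The subgradients of the distance function at $\bar v=g(u)+b$ lie in $-(\mathcal K\cap\bar v^\perp)$, so the optimality condition for this convex problem gives a multiplier $\bar y$.

*Strict complementarity.* For each $\mathcal I\subseteq\{1,\dots,n\}$, define a locally Lipschitz map of $\mathbb R^{\mathcal I}\times\mathbb R^m$ to itself by

$$\Gamma_{\mathcal I}(x,w)=\Big(\big(\partial_jf(x)-\langle\Pi(w)-w,\partial_jg(x)\rangle\big)_{j\in\mathcal I},\ \ \Pi(w)-g(x)\Big).$$

A minimizer with support $\mathcal I$ and multiplier $\bar y$ satisfies $\Gamma_{\mathcal I}(u,\bar v-\bar y)=(c_{\mathcal I},b)$. By Rademacher's theorem, $\Pi$ is differentiable almost everywhere. So for almost every $(c,b)$, at each preimage $(x,w)$ of $(c_{\mathcal I},b)$, the map $\Pi$ is differentiable at $w$ and $\Gamma'_{\mathcal I}$ is invertible.

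Suppose that the perturbed Lagrangian has $\partial_j\ell(u)=0$ for some $j\notin\mathcal I$. Then $(c_{\mathcal I},c_j,b)$ lies in a locally Lipschitz image of $\mathbb R^{\mathcal I}\times\mathbb R^m$, which has one dimension fewer. Such data form a null set. This proves part (i) of Definition 2.3 for almost all $(c,b)$.

*Nondegeneracy and second-order sufficiency.* Write $g'$ and $H$ for the restrictions of $g'(u)$ and $\nabla^2\ell(u)$ to $E=\mathbb R^{\mathcal I}$, here with the Euclidean inner product. Then

$$\Gamma_{\mathcal I}'(h,\omega)=\big(Hh+g'^\top(I-J)\omega,\ \ J\omega-g'h\big).$$

This map is onto, which gives part (ii). Lemma 3.9 with zero shift now produces feasible points, and the minimality of $u$ gives $A\succeq0$ on $T$.

Suppose that $h\in T$ lies in the kernel of $A$ on $T$. Then $Hh+g'^\top(J^+-I)g'h$ belongs to $T^\perp=g'^\top(\ker J)$, so it equals $-g'^\top\omega_0$ for some $\omega_0\in\ker J$. It follows that $(h,\,J^+g'h+\omega_0)$ lies in the kernel of $\Gamma'_{\mathcal I}$, and hence $h=0$. This proves part (iii). ∎
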